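\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mgp}{\mu_{\mathrm{gp}}}
\newcommand{\mall}{\mu_{\mathrm{all}}}
\DeclareMathOperator{\spn}{span}

\title{On the Sharpness of Sontag's Memorization Bound\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sontag proved in 1997 that a neural network with $P$ parameters cannot shatter all sets of more than $2P+1$ points in general position. For standard architectures, the known constructions store at most about one label per parameter, and much less in deep ReLU networks. One label per parameter is also a barrier for any construction that fits arbitrary real values. We prove that Sontag's bound is asymptotically exact. A fully connected network of width $w$ with at least three hidden layers realizes every binary labeling of every set of $(2-O(1/\log w))P$ points in general position. This holds uniformly in the depth and the input dimension, for ReLU, softplus, GELU, SiLU, tanh, the logistic function and other common activations. In fixed dimension and depth, $(1/2+o(1))n$ parameters are therefore necessary and sufficient to memorize binary labels on $n$ arbitrary distinct points. The main difficulty is the last hidden layer, where each monotone neuron has to perform a two-sided test. We resolve it with a matrix of sublinear rank whose entries are $1/2$ on the diagonal and $0$ or $1$ above it. The depth assumption is necessary for ReLU: on arbitrary distinct points, two hidden layers store $(1+o(1))w^2$ labels, whereas three store $(4+o(1))w^2$.
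\end{abstract}

\section{Introduction}

Neural networks can fit arbitrary labels on large training sets~\cite{zhang}, and the number of labels stored per parameter is one of the oldest quantities studied in learning theory. Cover~\cite{cover} determined it for a single threshold unit. With $P$ parameters, such a unit realizes all labelings of $P$ points in general position, and most labelings of nearly $2P$ points. For multilayer networks, Sontag~\cite{sontag97} showed that realizing all labelings of all sets in general position is impossible beyond $2P+1$ points. The constant $2$ cannot be lowered for arbitrary parametric families, since the classifier $\varepsilon-\prod_i(x-a_i)^2$ can spend one parameter on each point of the smaller class. To our knowledge, it has remained open whether ordinary fully connected networks reach this constant.

Lower bounds begin with Baum~\cite{baum}, who showed that $\lceil n/d\rceil$ threshold units in one hidden layer suffice for $n$ points in general position in $\R^d$. This is about one label per parameter; see also~\cite{sakurai,kowalczyk}. Deeper sigmoid networks were studied by Yamasaki~\cite{yamasaki} and Huang~\cite{huang}. Yun, Sra and Jadbabaie~\cite{yun} proved that two hidden layers of width $w$ fit about $w^2/4$ points with ReLU and $w^2$ points with hard-tanh, and repeated the construction on disjoint pairs of layers. Bubeck et al.~\cite{bubeck} treated shallow ReLU networks, and Madden and Thrampoulidis~\cite{mt} and Madden~\cite{madden} treated analytic activations. None of these results exceeds one label per parameter. Most of them interpolate real values, and a dimension count shows that such results cannot do so.

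Another line of work assumes that the inputs are separated~\cite{vershynin,park,vardi,yang}. Under this assumption, far fewer than $n$ parameters can suffice. These bounds deteriorate as points approach each other, and Siegel~\cite{siegel} showed that ReLU networks need order $n$ parameters at irregularly spaced data. Without separation, the order of magnitude is thus known, and the question is the constant.

We determine this constant for networks of uniform width with three or more hidden layers. Our contributions are the following.
\begin{enumerate}
\item A network of width $w$ with $P$ parameters separates any $(1-O(1/\log w))P$ points from any finite number of other points, provided that all are in general position. Consequently, it shatters every set of $(2-O(1/\log w))P$ points in general position, which matches Sontag's bound.
\item For arbitrary distinct inputs, the capacity of $L\ge3$ hidden layers is $(2+o(1))(L-1)w^2$. For ReLU, this improves the binary memorization bound implied by~\cite{yun} by a factor between $12$ and $16$, and no further constant-factor improvement is possible.
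\item For ReLU with two hidden layers, the capacity on arbitrary distinct inputs is $w^2+O(w)$. Three is therefore the smallest number of hidden layers for which the first two results hold.
\end{enumerate}

\noindent\textbf{Notation.}
We write $[k]=\{1,\dots,k\}$ and $\xi_+=\max\{\xi,0\}$, and $\one[\cdot]$ is an indicator. For a finite set $X$, the space of real functions on $X$ is $\R^X$, and operations on functions are pointwise. The letter $C$ denotes absolute constants, which depend neither on the architecture nor on the activation. Terms $o(1)$ refer to $w\to\infty$.

\section{Capacity for Points in General Position}

A network with input dimension $d$, $L$ hidden layers, width $w\ge2$ and activation $\sigma$ computes
\[
f_\theta=T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1,
\]
where $T_1:\R^d\to\R^w$, $T_2,\dots,T_L:\R^w\to\R^w$ and $T_{L+1}:\R^w\to\R$ are affine. The number of weights and biases is
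\begin{equation}\label{eq:P}
P=dw+(L-1)w^2+(L+1)w+1.
\end{equation}
We consider two classes of activations.
\begin{itemize}
\item A \emph{rectifier} is a continuous function with $\sigma(A\xi)/A\to\xi_+$ as $A\to\infty$, for every $\xi$. Examples are ReLU, softplus, ELU, GELU, SiLU and Mish.
\item A \emph{sigmoid} is a bounded real analytic function such that $\sigma'>0$ and $\sigma''$ has exactly one zero. Examples are tanh, the logistic function, arctan and erf.
\end{itemize}
All these examples are definable in the expansion of the real field by Pfaffian functions, which is o-minimal~\cite{wilkie}. We call an activation \emph{definable} if it is definable in some o-minimal expansion of the real field. Only our upper bounds use this property.

The architecture \emph{separates} a subset $S$ of a finite set $X\subset\R^d$ if some $f_\theta$ is positive on $S$ and negative on $X\setminus S$. It \emph{shatters} $X$ if it separates every subset. A set is in \emph{general position} if any $d+1$ or fewer of its points are affinely independent. Let $\mgp$ be the largest $n$ such that every $n$-point set in general position is shattered. We use Sontag's bound in the following form.

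\begin{lemma}[Sontag's bound]\label{lem:sontag}
Let $\sigma$ be definable. There are open balls $B_1,\dots,B_{P+1}\subset\R^d$ such that no $f_\theta$ takes both signs in every $B_i$. In particular, $\mgp\le2P+1$.
\end{lemma}

Appendix~\ref{app:aux} gives Sontag's dimension argument in a version that also covers ReLU. The obstruction holds on an open set of data, so discarding a null set of inputs would not increase the bound.

\subsection{Separation of a Prescribed Subset}

Our main result says that the cost of a labeling is one parameter for each point of one class. The other class is free, however large it is.

\begin{theorem}[Separation]\label{thm:sep}
Let $\sigma$ be a rectifier or a sigmoid, $d\ge1$ and $L\ge3$. Let $X\subset\R^d$ be any finite set in general position. The architecture separates every $S\subset X$ with
\[
|S|\le\Bigl(1-\frac{C}{\log w}\Bigr)P .
\]
\end{theorem}

\begin{proof}[Proof sketch]
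The full proof is in Appendix~\ref{app:sep}. Each layer has $k\approx w$ working neurons. The pre-activation $z_s$ of working neuron $s$ vanishes at about as many points of $S$ as the neuron has inputs, and nowhere else in $X$. The task is to detect these zeros with $o(w)$ additional neurons.

In the first $L-1$ layers, we arrange that all neurons with index above $s$ are inactive at the zeros of $z_s$. The last index with $z_s\ge0$ and the last index with $z_s>0$ then differ exactly at the zeros. After a small perturbation of the layer, each binary digit of either index is a threshold function of its outputs. Hence $O(\log w)$ neurons in the next layer detect all the zeros.

The last hidden layer has no such layer after it. Here the inputs are divided into groups, and on group $i$ we must test whether a given pre-activation $y_i$ vanishes. Take $\sigma$ to be ReLU. Neuron $i$ provides $(y_i)_+$, and
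\[
(y_i)_+-\tfrac12y_i=\tfrac12|y_i| ,
\]
so the linear term $\frac12y_i$ has to come from elsewhere. We construct a matrix $M$ with $M_{ii}=\frac12$ and $M_{is}\in\{0,1\}$ for $s>i$, whose rank is smaller than its size by a logarithmic factor. Because the rank is small, a few shared neurons supply $-\sum_sM_{is}y_s$ on group $i$. The terms with $s>i$ are cancelled by switching neuron $s$ to its linear or inactive regime. The terms with $s<i$ are negligible when the scales of $y_1,y_2,\dots$ increase quickly. What remains is $\frac12|y_i|$. For a sigmoid, the same cancellation leaves a multiple of $y_i^2$.
\end{proof}

\paragraph{Discussion.}
For definable activations, Lemma~\ref{lem:sontag} shows that the conclusion fails when $|S|=P+1$. Thus almost every weight in every layer must account for one point. A direct zero test in the last hidden layer uses at least two neurons with essentially the same incoming weights. This wastes half of that layer, which is a constant fraction of the network when $L$ is fixed and $d=O(w)$. The matrix $M$ removes this loss.

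Several ingredients have precedents. Passing hyperplanes through the points of the smaller class is Baum's idea~\cite{baum}. Removing points by successive halfspaces underlies neural decision lists~\cite{marchand}, and the encoding of a decision list~\cite{rivest} by geometric weights is standard. Addressing data by two indices appears in~\cite{huang,yun}. Holding an input at a fixed pre-activation while a sigmoid is steepened is used by Sontag~\cite{sontag92} for interpolation and by Gao~\cite{gao} for positivity of Gram matrices. The matrix $M$ is built from the half-integral vertex of the stable set relaxation of a triangle~\cite{nt}, and its logarithmic gain resembles that in coin weighing~\cite{lindstrom}. We have not seen this matrix, or such a use of it, elsewhere.

\subsection{Shattering}

Applying Theorem~\ref{thm:sep} to the smaller class determines the capacity.

\begin{theorem}[Points in general position]\label{thm:gp}
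Let $\sigma$ be a definable rectifier or sigmoid. For all $d\ge1$ and $L\ge3$,
\[
\Bigl(2-\frac{C}{\log w}\Bigr)P\le\mgp\le2P+1 .
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:sontag}. Let $n_0$ be the integer part of the bound in Theorem~\ref{thm:sep}. We may assume $n_0\ge0$. In any labeling of $2n_0+1$ points, one class has at most $n_0$ points. We separate that class and negate the output if necessary. The rounding loss is absorbed in $C$ because $P\ge\log w$.
\end{proof}

\paragraph{Discussion.}
Cover's two labels per weight~\cite{cover} concern most labelings, and a single unit stores only one label per weight in the worst case. Theorem~\ref{thm:gp} gives two labels per weight for every labeling. It is a statement about representation. The weights depend on the spacing of the data and can be very large, and we make no claim about training.

\section{Capacity for Arbitrary Distinct Points}

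We now drop the general position assumption, as in~\cite{huang,yun,siegel}. Let $\mall$ be the largest $n$ such that every set of $n$ distinct points in $\R^d$ is shattered. Let $P_1=(L-1)w^2+(L+2)w+1$ be the value of \eqref{eq:P} at $d=1$.

\subsection{Three or More Hidden Layers}

\begin{theorem}[Distinct points]\label{thm:all}
Let $\sigma$ be a definable rectifier or sigmoid. For all $d\ge1$ and $L\ge3$,
\[
\Bigl(2-\frac{C}{\log w}\Bigr)P_1\le\mall\le2P_1+1 .
\]
\end{theorem}

\begin{proof}
Every finite subset of $\R^d$ has an injective linear projection to $\R$, which can be absorbed in $T_1$. Conversely, a network restricted to a line is a network with one input. Hence $\mall$ does not depend on $d$. For $d=1$, distinct points are in general position and Theorem~\ref{thm:gp} applies.
\end{proof}

\paragraph{Discussion.}
For fixed $d$ and $L\ge3$, the least width that memorizes all binary labelings of all $n$-point sets is
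\[
(1+o(1))\sqrt{\frac{n}{2(L-1)}} ,
\]
and the corresponding number of parameters is $(1/2+o(1))n$. The answer is the same for all the activations listed above.

\subsection{Two Hidden Layers}

The next result shows that the depth assumption cannot be removed.

\begin{theorem}[Two hidden ReLU layers]\label{thm:two}
Let $\sigma$ be ReLU and $L=2$. For all $d\ge1$,
\[
w^2+1\le\mall\le(w+1)^2+1 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:two}. The upper bound is the known count of linear pieces on a line~\cite{serra}. For the lower bound, the first layer cuts the line into $w$ cells. Each second-layer neuron changes state once in each cell, at a prescribed place, and alternating output weights turn each change of state into a change of sign. The alternating orientation of the cells follows~\cite{yun}.
\end{proof}

\paragraph{Discussion.}
In fixed dimension, passing from two to three hidden ReLU layers doubles the number of parameters and quadruples the capacity. Table~\ref{tab} compares our bounds with earlier ones.

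\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\toprule
Result & Activation & Depth & Inputs & Points shattered\\
\midrule
\cite{baum} & threshold & $L=1$ & general position & $dw$\\
\cite{bubeck}$^*$ & ReLU & $L=1$ & general position & $dw/4$\\
\cite{mt}$^*$ & analytic & $L=1$ & generic & $dw/2$\\
\cite{madden}$^*$ & analytic & $L=2$ & generic & $w^2/2$\\
\cite{yun}$^*$ & ReLU & $L\ge2$ & distinct & $\lfloor L/2\rfloor w^2/4$\\
\cite{yun}$^*$ & hard-tanh & $L\ge2$ & distinct & $\lfloor L/2\rfloor w^2$\\
\midrule
Theorem~\ref{thm:gp} & rectifier, sigmoid & $L\ge3$ & general position & $2dw+2(L-1)w^2$\\
Theorem~\ref{thm:all} & rectifier, sigmoid & $L\ge3$ & distinct & $2(L-1)w^2$\\
Theorem~\ref{thm:two} & ReLU & $L=2$ & distinct & $w^2$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for $L$ hidden layers of width $w$, with lower-order terms omitted. Starred results also interpolate real values, and ``analytic'' excludes polynomials. The last three rows have matching upper bounds.}
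\label{tab}
\end{table}

\section{Conclusion}

Wide networks with at least three hidden layers store two binary labels per parameter in the worst case, for the usual rectifier and sigmoid activations. Sontag's dimension bound is therefore the only obstruction to leading order.

Some questions remain open. We do not know whether the error term $O(1/\log w)$ is optimal at fixed depth. Our results do not determine the constant for one or two hidden layers in general position when $d>1$, or for two hidden sigmoid layers. Networks with unequal widths and problems with more than two classes are also not covered.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{The Upper Bound}

We use four facts about definable sets~\cite[Chapter~4]{vdd}. The boundary of a subset of $\R^d$ has dimension less than $d$. A set whose fibers over $\R^P$ have dimension at most $e$ has dimension at most $P+e$. Projection does not increase dimension. Taking the closure preserves it.

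\begin{proof}[Proof of Lemma~\ref{lem:sontag}]
Let $n=P+1$. Let $\mathcal A\subset(\R^d)^n$ consist of the tuples whose entries all lie on the boundary of $\{f_\theta>0\}$ for some common $\theta$. This set is definable, and
\[
\dim\mathcal A\le P+n(d-1)<nd .
\]
It therefore misses a product of open balls $B_1\times\dots\times B_n$. If $f_\theta$ took both signs in every $B_i$, then every $B_i$, being connected, would meet the boundary of $\{f_\theta>0\}$, which is a contradiction. Choosing two points in each ball, all in general position, gives $2P+2$ points that are not shattered.
\end{proof}

\subsection{Limits of Neurons}

Fix a finite set $X\subset\R^d$. For a rectifier, put $\rho(\xi)=\xi_+$. For a sigmoid, an affine change of its values does not alter the class of networks, so we assume $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$, and put $\rho=\sigma$.

All subspaces $V,V^{(n)},V_l$ of $\R^X$ below contain the constants. A sequence $V^{(n)}$ \emph{approximates} $V$ if every $v\in V$ is a limit of functions $v_n\in V^{(n)}$. We call $u\in\R^X$ a \emph{unit over $V$} if, for every such sequence,
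\[
\operatorname{dist}\bigl(u,\ \{a\,\sigma(v)+b:\ v\in V^{(n)},\ a,b\in\R\}\bigr)\longrightarrow0 .
\]
These distances are $1$-Lipschitz in $u$, so a limit of units is a unit. If $u$ is a unit, so is $au+b$.

Let $V_0$ be the space of affine functions restricted to $X$. An \emph{ideal network} of width $w$ is a sequence $V_1,\dots,V_L$ in which $V_l$ is spanned by the constants and at most $w$ units over $V_{l-1}$.

\begin{lemma}[Realization]\label{lem:real}
If $f\in V_L$ has no zero on $X$, then some network $f_\theta$ with $L$ hidden layers of width $w$ has the same signs as $f$ on $X$.
\end{lemma}

\begin{proof}
We construct a sequence of networks layer by layer. Let $V_l^{(n)}$ be the span of the constants and the outputs of layer $l$ of the $n$th network, with $V_0^{(n)}=V_0$. Suppose that $V_{l-1}^{(n)}$ approximates $V_{l-1}$. By the definition of a unit, one neuron for each unit makes $V_l^{(n)}$ approximate $V_l$. Hence $f$ is a limit of network outputs, and the signs agree for large $n$.
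\end{proof}

\begin{lemma}[Elementary units]\label{lem:units}
Let $v\in V$.
\begin{enumerate}[label=(\roman*)]
\item The functions $v$ and $\rho(v)$ are units over $V$.
\item If $v$ has no zero, then $\one[v>0]$ is a linear combination of at most two units.
\item If $\pi\in V$ is nonnegative, then $\one[\pi=0]\,\rho(v)$ is a unit.
\item Let $\sigma$ be a sigmoid, $\delta\in(0,1)$ and $Z=\{v=0\}$. If the restriction map $V\to\R^Z$ is onto, then $\one[v>0]+\delta\,\one[v=0]$ is a unit.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, $\sigma(v)$ is a unit. For a rectifier, $v_+=\lim_{A\to\infty}\sigma(Av)/A$, and $v=(v+A)_+-A$ for large $A$. For a sigmoid, $v=\lim_{\varepsilon\to0}(\sigma(\varepsilon v)-\sigma(0))/(\varepsilon\sigma'(0))$. This proves (i). For (ii), use $(Av+1)_+-(Av)_+$ with $A$ large, or $\lim_{A\to\infty}\sigma(Av)$. The function in (iii) is $\lim_{A\to\infty}\rho(v-A\pi)$.

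For (iv), choose $e_x\in V$, $x\in Z$, whose restrictions form the standard basis of $\R^Z$. Take $v_n\to v$ and $e_{x,n}\to e_x$ in $V^{(n)}$. The matrix $(e_{x,n}(y))_{x,y\in Z}$ tends to the identity, and $v_n\to0$ on $Z$. After subtracting from $v_n$ a combination of the $e_{x,n}$ with coefficients tending to zero, we may assume that $v_n=0$ on $Z$ for large $n$. Then $\sigma(nv_n+\sigma^{-1}(\delta))$ has the required limit.
\end{proof}

We also use the following observation. Let $g_1,\dots,g_k\in\R^X$ be nonnegative, and let $\chi:\{0,\dots,k\}\to\{\pm1\}$. With the convention $\max\emptyset=0$, all sufficiently large $\Lambda$ satisfy
\begin{equation}\label{eq:list}
\operatorname{sign}\Bigl(\chi(0)+\sum_{s=1}^k\chi(s)\Lambda^sg_s(x)\Bigr)
=\chi\bigl(\max\{s:g_s(x)>0\}\bigr),\qquad x\in X .
\end{equation}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

Let $X$ be in general position, and fix $\tau\in V_0$ that is injective on $X$. We first construct the matrix for the last hidden layer. We then build the individual layers and assemble them into an ideal network.

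\subsection{A Matrix of Sublinear Rank}

\begin{lemma}[Half-diagonal matrix]\label{lem:matrix}
Let $t\ge1$, $F=t4^{t-1}$ and $Q=4^t$. There are matrices $M\in[0,1]^{F\times F}$, $H\in\{0,1\}^{F\times Q}$ and $K\in\R^{Q\times F}$ such that
\[
M=HK,\qquad M_{ii}=\tfrac12,\qquad M_{is}\in\{0,1\}\ \text{ for }s>i .
\]
\end{lemma}

\begin{proof}
In $\R^3$, let $p_a=q_a$ be the $a$th standard basis vector for $a\in[3]$, and let $p_4=0$ and $q_4=(\frac12,\frac12,\frac12)$. Define affine functions
\[
\alpha_a(\xi)=\xi_a,\quad
\beta_a(\xi)=1+\xi_a-\xi_1-\xi_2-\xi_3\quad(a\in[3]),\qquad
\alpha_4=\beta_4=1 .
\]
Direct evaluation gives
\[
\bigl(\alpha_a(p_b)\bigr)_{a,b}=\bigl(\beta_a(q_b)\bigr)_{a,b}=U:=
\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\1&1&1&1\end{pmatrix}.
\]
Moreover, $\beta_a(p_b)\in\{0,1\}$ and $\alpha_a(q_b)\in\{0,\frac12,1\}$ for all $a,b$, and $\alpha_1(q_4)=\frac12$.

Identify $[F]$ with the pairs $(r,a)$, where $r\in[t]$ and $a\in[4]^{[t]\setminus\{r\}}$. Order them first by $r$ and then lexicographically by $a$. To each pair attach a function on $(\R^3)^t$ and a point of $(\R^3)^t$:
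\begin{align*}
\phi_{r,a}(\xi^1,\dots,\xi^t)&=\alpha_1(\xi^r)\prod_{c<r}\alpha_{a_c}(\xi^c)\prod_{c>r}\beta_{a_c}(\xi^c),\\
\zeta_{r,a}&=(p_{a_1},\dots,p_{a_{r-1}},q_4,q_{a_{r+1}},\dots,q_{a_t}).
\end{align*}
Set $M_{(r,a),(r',a')}=\phi_{r,a}(\zeta_{r',a'})$. Every factor lies in $[0,1]$, and it belongs to $\{0,1\}$ unless it is a function $\alpha$ evaluated at a point $q$.

If $r'>r$, the functions $\alpha$ occupy the coordinates $c\le r$ and the points $q$ occupy the coordinates $c\ge r'$. The entry is then $0$ or $1$. If $r'=r$, the entry is $\frac12\prod_{c\ne r}U_{a_ca'_c}$. This equals $\frac12$ when $a'=a$. It equals $0$ when $a'$ comes after $a$, because then $a'_c>a_c$ for some $c$.

Finally, let row $(r,a)$ of $H$ list the values of $\phi_{r,a}$ on the grid $\{p_1,\dots,p_4\}^t$. These values are $0$ or $1$. The points $p_1,\dots,p_4$ form an affine basis. For a function that is affine in each $\xi^c$, the value at $\zeta_{r',a'}$ is therefore a linear combination of the grid values, with coefficients independent of the function. These coefficients form column $(r',a')$ of $K$.
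\end{proof}

\subsection{Key Lemmas}

Fix $k\ge1$. A \emph{peeling} of a set $Y\subset X$ in $V$ consists of functions $z_1,\dots,z_k\in V$ and a partition of $Y$ into sets $Z_1,R_1,\dots,Z_k,R_k$ such that, for every $s$:
\begin{itemize}
\item $Z_s$ is the entire zero set of $z_s$ in $X$, and the restriction map $V\to\R^{Z_s}$ is onto;
\item $z_s>0$ on $R_s$, and $z_s<0$ on $Z_r\cup R_r$ for all $r<s$.
\end{itemize}
A peeling defines two index functions on all of $X$:
\[
I(x)=\max\{s:z_s(x)>0\},\qquad I^+(x)=\max\{s:z_s(x)\ge0\}.
\]
On $R_s$ we have $I=I^+=s$, and on $Z_s$ we have $I<I^+=s$. Outside $\bigcup_sZ_s$ none of the $z_s$ vanishes. Thus
\begin{equation}\label{eq:delta}
I^+-I\ \text{ is positive on }\textstyle\bigcup_sZ_s\ \text{ and zero on the rest of }X .
\end{equation}
A \emph{transversal} of the peeling is a set $\{x_1,\dots,x_k\}$ with $x_s\in R_s$ for every $s$.

\begin{lemma}[Peeling in the input space]\label{lem:first}
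Let $q\ge1$. Every $Y\subset X$ with $k(d+q)$ points has a peeling in $V_0$ with $|Z_s|=d$ and $|R_s|=q$ for all $s$.
\end{lemma}

\begin{proof}
For $s=k,k-1,\dots,1$, let $Y_s$ be the set of the $s(d+q)$ points not yet assigned. Its convex hull is a full-dimensional simplicial polytope. A face of dimension $d-2$ gives an affine function $\ell$ that vanishes at exactly $d-1$ points of $Y_s$ and is positive at the others. For $d=1$, take $\ell=1$.

The affine functions vanishing at these $d-1$ points form a two-dimensional space. Complete $\ell$ to a basis $\ell,\ell'$. A nonzero affine function has at most $d$ zeros in $X$, so the values of $\ell'/\ell$ at the other points of $Y_s$ are distinct. There are at least $q+1$ such values. Let $c$ be the $(q+1)$st largest, and set $z_s=\ell'-c\ell$.

The function $z_s$ has exactly $d$ zeros in $X$. They lie in $Y_s$, are affinely independent, and form $Z_s$. It is positive at exactly $q$ points of $Y_s$, which form $R_s$, and it is negative at the points that remain unassigned.
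\end{proof}

\begin{lemma}[Features of a peeling]\label{lem:features}
Consider a peeling in $V$, where $\tau\in V$. There are units $h_0,h_1,\dots,h_k$ over $V$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $s\ge1$, we have $h_s>0$ where $z_s\ge0$, and $h_s=0$ elsewhere.
\item For every $\chi:\{0,\dots,k\}\to\{\pm1\}$, each of $\chi\circ I$ and $\chi\circ I^+$ is the sign of a nowhere vanishing function in $\spn\{1,h_1,\dots,h_k\}$.
\item For every transversal $G$, exactly one function $h_0+\sum_{s\ge1}c_sh_s$ vanishes on $G$, and it has no other zero in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar h_s=(z_s)_+$ for a rectifier and $\bar h_s=\one[z_s>0]$ for a sigmoid. By \eqref{eq:list}, each $\chi\circ I$ is the sign of a nowhere vanishing affine combination of the $\bar h_s$. There are finitely many $\chi$, so this remains true if each $\bar h_s$ is replaced by a function within distance $\delta$ in the maximum norm, for some $\delta\in(0,1)$. We also take $\delta$ smaller than every nonzero value of every $|z_s|$. The assertion for $\chi\circ I^+$ follows from (a) and \eqref{eq:list}.

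If (a) holds and $G=\{x_1,\dots,x_k\}$ is a transversal, the matrix $(h_s(x_r))_{r,s\in[k]}$ is triangular with positive diagonal. This gives existence and uniqueness in (c). For $y\in X\setminus G$, let $\mathcal D(G,y)$ be the determinant of the values of $h_0,\dots,h_k$ at $y,x_1,\dots,x_k$. It remains to find units satisfying (a), with $\|h_s-\bar h_s\|_\infty\le\delta$ for $s\ge1$, such that none of the finitely many $\mathcal D(G,y)$ vanishes.

\emph{Rectifiers.} Set $h_0=1$ and $h_s=(z_s+a_s+b_s\tau)_+$, where $(a_s,b_s)$ ranges over the nonempty open set on which $0<a_s+b_s\tau<\delta$ throughout $X$. Then (a) and the distance bound hold, and
\[
h_s=\one[z_s\ge0]\,(z_s+a_s+b_s\tau).
\]
With this expression, $\mathcal D(G,y)$ is a polynomial in $(a_s,b_s)_{s\in[k]}$. To see that the polynomial is nonzero, substitute $a_s=-A\tau(y)$ and $b_s=A$. The coefficient of $A^k$ is the determinant for the functions $1$ and $\one[z_s\ge0](\tau-\tau(y))$, $s\in[k]$. The row of $y$ is $(1,0,\dots,0)$ and the complementary block is triangular. The coefficient is therefore $\prod_s(\tau(x_s)-\tau(y))\ne0$. Finitely many nonzero polynomials are simultaneously nonzero somewhere in any nonempty open set.

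\emph{Sigmoids.} For $s\ge1$, set $h_s=\one[z_s>0]+\delta\,\one[z_s=0]$, which is a unit by Lemma~\ref{lem:units}(iv). Each $\mathcal D(G,y)$ is a linear functional of $h_0$. It is nonzero because the coefficient of $h_0(y)$ is the triangular determinant above. The functions $\sigma(a\tau+b)$ span $\R^X$, since their limits include $\one[\tau>c]$ for every $c\notin\tau(X)$. With $h_0=\sigma(a\tau+b)$, each $\mathcal D(G,y)$ is thus a nonzero analytic function of $(a,b)\in\R^2$. Almost every $(a,b)$ makes all of them nonzero.
\end{proof}

\begin{lemma}[Peeling in a hidden layer]\label{lem:next}
Let $p\ge1$. Consider a peeling with $|R_j|=k(p+1)$ for all $j$, and let $V'$ contain the features $h_0,\dots,h_k$ of Lemma~\ref{lem:features}. Then $\bigcup_jR_j$ has a peeling $(z'_s,Z'_s,R'_s)_{s\in[k]}$ in $V'$ such that
\[
|Z'_s\cap R_j|=1,\qquad|R'_s\cap R_j|=p\qquad\text{for all }s,j\in[k].
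\]
\end{lemma}

\begin{proof}
We proceed for $s=k,k-1,\dots,1$. At stage $s$, each $R_j$ has $s(p+1)$ unassigned points. We seek $z'_s=h_0+\sum_jc_jh_j$. On $R_j$ we have $h_j>0$ and $h_{j'}=0$ for $j'>j$, so
\[
\frac{z'_s}{h_j}=c_j+\frac{h_0+\sum_{1\le j'<j}c_{j'}h_{j'}}{h_j}\qquad\text{on }R_j .
\]
Choose $c_1,\dots,c_k$ in this order, so that the $(p+1)$st largest value of this ratio among the unassigned points of $R_j$, counted with multiplicity, is zero.

Then $z'_s$ vanishes on a transversal $Z'_s$ of unassigned points. By Lemma~\ref{lem:features}(c), it has no other zero in $X$. Hence it is positive at exactly $p$ unassigned points of each $R_j$, which form $R'_s$, and negative at the points that remain unassigned. The restriction map $V'\to\R^{Z'_s}$ is onto because the values of $h_1,\dots,h_k$ on a transversal form a nonsingular triangular matrix.
\end{proof}

For the last layer, let $t,F,Q$ be as in Lemma~\ref{lem:matrix}, and suppose that $F$ divides $k$. We identify $[k]$ with the pairs $(b,i)\in[k/F]\times[F]$, and $0$ with $(0,0)$. We call $b$ the block and $i$ the position.

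\begin{lemma}[Zero tests in one layer]\label{lem:last}
Let $J:X\to\{0,\dots,k\}$, and write $J(x)=(b(x),i(x))$. Suppose that $V$ contains functions $u_1,\dots,u_k$, every function of $b(x)$ alone, and every function of $i(x)$ alone. Then some linear combination $f$ of at most $(1+4/t)k+1$ units over $V$ satisfies
\[
f(x)>0\ \text{ if }J(x)\ne0\text{ and }u_{J(x)}(x)=0,\qquad f(x)<0\ \text{ otherwise}.
\]
\end{lemma}

\begin{proof}
\emph{Operating points.} We assign a bias $\gamma(\lambda)$ to each $\lambda\in[0,1]$. For a rectifier, let $\gamma(\lambda)=2\lambda-1$, $c=1$ and $\nu=1$.

For a sigmoid, let $\xi_*$ be the zero of $\sigma''$, and put $c=\sigma'(\xi_*)$ and $\nu=2$. On $(-\infty,\xi_*)$ the derivative $\sigma'$ is positive and monotone. Since $\sigma$ is bounded, it follows that $\sigma''>0$ there and $\sigma'(-\infty)=0$. For $\lambda>0$, let $\gamma(\lambda)\le\xi_*$ be the solution of $\sigma'(\gamma(\lambda))=c\lambda$. Let $\gamma(0)=-\infty$, with $\rho(-\infty)=0$.

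In both cases, define
\[
\Gamma(\lambda,y)=\rho(\gamma(\lambda)+y)-\rho(\gamma(\lambda)),\qquad
E(\lambda,y)=\lim_{\varepsilon\downarrow0}\frac{\Gamma(\lambda,\varepsilon y)-c\lambda\varepsilon y}{\varepsilon^\nu}.
\]
For a rectifier, $E(\frac12,y)=|y|/2$, and $E(\lambda,y)=(\one[\lambda>\frac12]-\lambda)y$ for $\lambda\ne\frac12$. For a sigmoid, $E(0,y)=0$, and $E(\lambda,y)=\sigma''(\gamma(\lambda))y^2/2$ for $\lambda>0$. Thus, for some $c_0>0$ and each fixed $\lambda$,
\begin{equation}\label{eq:E}
E(0,y)=E(1,y)=0,\qquad E(\tfrac12,y)=c_0|y|^\nu,\qquad E(\lambda,y)=O(|y|^\nu).
\end{equation}

\emph{The units.} Take $M=HK$ from Lemma~\ref{lem:matrix}, and let $\Lambda>1$. For each block $b$, define functions in $V$ by
\[
y_{b,s}=\Lambda^su_{(b,s)}\quad(s\in[F]),\qquad
y'_{b,r}=\sum_{s=1}^FK_{rs}\,y_{b,s}\quad(r\in[Q]).
\]
Set $\Psi_\varepsilon(x)=0$ if $J(x)=0$. If $J(x)=(b,i)\ne0$, set
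\[
\Psi_\varepsilon(x)=\sum_{s=1}^F\Gamma\bigl(M_{is},\varepsilon y_{b,s}(x)\bigr)-\sum_{r=1}^Q\Gamma\bigl(H_{ir},\varepsilon y'_{b,r}(x)\bigr).
\]
With the convention $M_{0s}=H_{0r}=0$, the functions
\[
\one[b(x)=b]\,\rho\bigl(\gamma(M_{i(x),s})+\varepsilon y_{b,s}(x)\bigr),\qquad
\one[b(x)=b]\,\rho\bigl(\gamma(H_{i(x),r})+\varepsilon y'_{b,r}(x)\bigr)
\]
are units by Lemma~\ref{lem:units}(iii). Indeed, the finite biases form a function of $i(x)$, and we take $\pi$ to be $\one[b(x)\ne b]$ plus the indicator of the positions where the bias is $-\infty$. There are $(k/F)(F+Q)=(1+4/t)k$ such units. The subtracted terms $\rho(\gamma(\cdot))$ do not depend on the block. Hence $\Psi_\varepsilon$ is a signed sum of these units plus a function of $i(x)$ alone.

\emph{Cancellation.} Let $J(x)=(b,i)\ne0$. The identity $M=HK$ gives
\[
\sum_sM_{is}\,y_{b,s}=\sum_rH_{ir}\,y'_{b,r},
\]
so the linear terms $c\lambda\varepsilon y$ cancel exactly in $\Psi_\varepsilon(x)$. By \eqref{eq:E}, the entries of $H$ and the entries $M_{is}$ with $s>i$ contribute nothing to the limit. Therefore
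\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-\nu}\Psi_\varepsilon(x)
=\sum_{s\le i}E\bigl(M_{is},\Lambda^su_{(b,s)}(x)\bigr)
=\Lambda^{\nu i}\Bigl(c_0|u_{J(x)}(x)|^\nu+O(1/\Lambda)\Bigr),
\]
where the implied constant does not depend on $\Lambda$.

Choose $\kappa>0$ smaller than every nonzero value of $c_0|u_j(x)|^\nu$. Let $\omega(0)=-1$ and $\omega(i)=\kappa\Lambda^{\nu i}$ for $i\ge1$. Take first $\Lambda$ large and then $\varepsilon$ small. Since $X$ is finite,
\[
f(x)=\omega(i(x))-\varepsilon^{-\nu}\Psi_\varepsilon(x)
\]
has the required signs. The terms of $f$ that depend only on $i(x)$ add up to one element of $V$, which costs one more unit.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
By increasing $C$, we may assume that $w$ exceeds an absolute constant.

\paragraph{Choice of sizes.}
Let $t=\lfloor\frac12\log_4w\rfloor$ and $F=t4^{t-1}$, so that $\sqrt w/16\le F\le t\sqrt w$. Let $k$ be the largest multiple of $F$ with
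\begin{equation}\label{eq:budget}
\Bigl(1+\frac4t\Bigr)k+3+4\lceil\log_2(w+1)\rceil+2\Bigl(F+\frac wF\Bigr)\le w .
\end{equation}
Then $k\ge(1-C/\log w)w$. By \eqref{eq:P}, $P\le(1+3/w)(dw+(L-1)w^2)$. After increasing $C$ again, we obtain
\[
N:=kd+(L-1)k^2\ge\Bigl(1-\frac C{\log w}\Bigr)P .
\]
It suffices to treat $|S|=N$, because we can add points to both $S$ and $X$ while preserving general position.

\paragraph{The peelings.}
We construct an ideal network. Each layer $l\le L-1$ contains a copy of $\tau$ and the $k+1$ features that Lemma~\ref{lem:features} attaches to a peeling $(z^l_s,Z^l_s,R^l_s)_{s\in[k]}$ in $V_{l-1}$.

The first peeling is that of $S$ from Lemma~\ref{lem:first}, with $q=(L-1)k$. For $2\le l\le L-1$, the $l$th is the peeling of $\bigcup_jR^{l-1}_j$ from Lemma~\ref{lem:next}, with $p=L-l$. By induction, $|R^l_s|=(L-l)k$, which is the size needed for the next application. Write $I_l,I_l^+$ for the index functions. The set $S$ is the disjoint union of
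\[
S'=\bigcup_{l=1}^{L-1}\bigcup_{s=1}^kZ^l_s
\qquad\text{and}\qquad
S''=\bigcup_{s=1}^kR_s^{L-1}.
\]

\paragraph{Detection of $S'$.}
Let $1\le l\le L-1$. By Lemma~\ref{lem:features}(b) and Lemma~\ref{lem:units}(ii), each binary digit of $I_l$ or $I_l^+$ costs at most two units in layer $l+1$. We include these units, which number at most $4\lceil\log_2(k+1)\rceil$. With one more unit that copies the preceding partial sum, we obtain
\[
D_l:=\sum_{r=1}^l(I_r^+-I_r)\in V_{l+1}.
\]
By \eqref{eq:delta}, the function $D_{L-1}\in V_L$ is positive on $S'$ and zero on $X\setminus S'$.

\paragraph{Detection of $S''$.}
Since $L\ge3$, the peeling for layer $L-1$ was obtained from the one for layer $L-2$ by Lemma~\ref{lem:next} with $p=1$. The sets
\[
G_j=S''\cap R_j^{L-2},\qquad j\in[k],
\]
therefore partition $S''$, and each is a transversal of the peeling for layer $L-1$. Lemma~\ref{lem:features}(c) gives $u_j\in V_{L-1}$ whose zero set in $X$ is exactly $G_j$.

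Put $J=I_{L-2}$, which equals $j$ on $G_j$. By Lemma~\ref{lem:features}(b) and Lemma~\ref{lem:units}(ii), the indicators of the $k/F$ blocks and the $F$ positions of $J$ cost at most $2(F+k/F)$ units in layer $L-1$. We include them, so that $V_{L-1}$ satisfies the hypotheses of Lemma~\ref{lem:last}. With at most $(1+4/t)k+1$ units in layer $L$, that lemma gives $f\in V_L$ that is positive on $S''$ and negative on $X\setminus S''$.

\paragraph{The output.}
For large $A$, the function $f+AD_{L-1}\in V_L$ is positive on $S$ and negative on $X\setminus S$. The number of units in each layer is at most the left side of \eqref{eq:budget}. Lemma~\ref{lem:real} now gives a network of width $w$ with the same signs.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
As in the proof of Theorem~\ref{thm:all}, we may take $d=1$.

\paragraph{Upper bound.}
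The first layer is affine on each of at most $w+1$ intervals. On each of them, the second layer creates at most $w$ further breakpoints. Thus $\R$ splits into at most $(w+1)^2$ intervals, open on the left, on which $f_\theta$ is affine.

Suppose that $f_\theta$ has alternating signs at $x_1<\dots<x_n$. Let $\zeta_i$ be its first zero in $(x_i,x_{i+1})$. Since $f_\theta$ is nonzero just to the left of $\zeta_i$, it is not identically zero on the interval containing $\zeta_i$, and so has no other zero there. Hence $n-1\le(w+1)^2$.

\paragraph{Lower bound.}
Take $w^2+1$ labeled points on the line. Place a cut between any two consecutive points with different labels. Add cuts to the right of the data until there are $w^2$ of them. Choose knots $t_1<\dots<t_w$, with $t_1$ to the left of the data, so that each cell $(t_j,t_{j+1})$ contains exactly $w$ cuts, where $t_{w+1}=\infty$. The first layer computes $(x-t_j)_+$ for $j\in[w]$.

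For $s\in[w]$, define a continuous function $z_s$ that equals $-1$ on $(-\infty,t_1]$ and is affine on each cell. Its slope in cell $j$ is chosen so that it vanishes at the $s$th cut from the left if $j$ is odd, and at the $s$th cut from the right if $j$ is even. By induction, $z_s(t_j)$ has sign $(-1)^j$. Each $z_s$ is an affine function of the first layer.

Away from the cuts, $\{s:z_s(x)>0\}$ is an initial segment $\{1,\dots,m(x)\}$ of $[w]$. The integer $m(x)$ changes by one at each cut and is constant between cuts. By \eqref{eq:list}, for large $\Lambda$, the network
\[
1+\sum_{s=1}^w(-\Lambda)^s\,(z_s(x))_+
\]
has sign $(-1)^{m(x)}$ at every data point. This network or its negative realizes the labeling.
\end{proof}

\end{document}
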